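# Monotone inclusions at the Hilbert space rate without strong convexity

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bregman versions of Tseng's method rely on a strongly convex function that is bounded on bounded sets. We show that the Hilbert space convergence rates do not require such a function. Under a weaker geometric condition, we give a Tseng method with cuts for the sum of a Lipschitz monotone and a maximal monotone operator. It converges strongly and has residual $O(1/N)$. For $\nu$-Hölder operators, $0\le\nu\le1$, a basic version has gap $O(N^{-(1+\nu)/2})$. Cost is measured in operator evaluations and resolvents, not in arithmetic operations.

We then prove two characterizations, in which necessity comes from the case $\nu=0$. A UMD space admits all these gap rates if and only if it has weak cotype 2. A reflexive space with an unconditional basis and its dual both admit them if and only if the space is a weak Hilbert space. In particular, all the rates hold in the 2-convexified Tsirelson space, which has no strongly convex function of the above kind and is not UMD.

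## 1 Introduction

Let $X$ be a reflexive real Banach space with dual $X^*$. We consider the problem of finding $x\in X$ with
$$0\in Ax+Bx, \tag{1.1}$$
where $A:X\to X^*$ is monotone and $B:X\to2^{X^*}$ is maximal monotone. It includes convex minimization, saddle point problems and variational inequalities.

In Hilbert space, the forward-backward method of Lions and Mercier [13] requires $A$ to be cocoercive. Tseng [29] weakened this to Lipschitz continuity by adding a second forward step:
$$y_k=(I+\lambda B)^{-1}(x_k-\lambda Ax_k),\qquad x_{k+1}=y_k-\lambda(Ay_k-Ax_k).$$
Shehu [25] carried the method to 2-uniformly convex, uniformly smooth spaces. Sunthrayuth et al. [28] formulated it in reflexive spaces using Bregman distances. Abass et al. [1] added inertia and Halpern anchoring in order to obtain strong convergence.

**Remark 1.1.** The Bregman distances in [1, 28] come from a strongly convex function that is bounded on bounded sets. Such a function exists only if $X$ has an equivalent 2-uniformly convex norm [3]. Up to isomorphism, these results therefore reach no new spaces. Combettes and Nguyen [5] do obtain convergence in more general reflexive spaces, but without a rate.

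Strong convexity also underlies the known rates. Let $0\le\nu\le1$. Call $A$ *$(L,\nu)$-Hölder* if $\|Ax-Ay\|\le L\|x-y\|^\nu$ for $x\ne y$, and put
$$\operatorname{Gap}_R(x)=\sup\{\langle z^*,x-z\rangle:\ \|z\|\le R,\ z^*\in(A+B)z\}.$$
If $B$ is the normal cone of a closed convex subset of the ball of radius $R$, then on that set this is the usual Minty gap.

We say that $X$ has property $(\mathrm R_\nu)$ if there is a constant $C$ such that the following holds. Given $B$, $L$, $R$ and $N\ge2$, some deterministic method evaluates $A$ at no more than $N$ points and, for every monotone $(L,\nu)$-Hölder $A$, returns $x$ with
$$\operatorname{Gap}_R(x)\le CLR^{1+\nu}N^{-(1+\nu)/2}. \tag{1.2}$$
This is the Hilbert space rate. Nemirovski's mirror-prox method [17] attains it with the help of a strongly convex function. For $\nu=1$ in Hilbert space, anchored methods also give the optimal residual $O(1/N)$ [30].

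In online optimization, Srebro, Sridharan and Tewari [27] showed that uniformly convex functions determine the best rates up to logarithmic factors. One might therefore expect (1.2) to characterize 2-uniformly convex spaces. We show that it does not. The contributions are as follows.

1. We introduce a condition (M) that is strictly weaker than the existence of a strongly convex function bounded on bounded sets. It implies (1.2) for every $\nu$. For Lipschitz $A$ it also gives strong convergence with residual $O(1/N)$, provided that a Lipschitz constant and a bound on the distance to the solution set are known (Theorem 3.6).
2. In every reflexive space, $(\mathrm R_0)$ implies weak cotype 2. For UMD spaces, weak cotype 2 implies (M), so the characterization is exact (Theorem 3.10).
3. If $X$ has an unconditional basis, then $X$ and $X^*$ both have all the rates (1.2) exactly when $X$ is a weak Hilbert space (Theorem 3.10). By contrast, both are 2-uniformly convex after renorming only if $X$ is isomorphic to a Hilbert space, by Kwapień's theorem [10].
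4. In weak Hilbert spaces with an unconditional basis, the sum of two maximal monotone operators can be split through their resolvents at the rate $O(1/N)$ (Corollary 3.11).
5. The 2-convexified Tsirelson space has all these rates, although it is neither 2-uniformly convex after renorming nor UMD (Section 4).

Several ingredients come from earlier work. Cutting with Tseng's direction is due to Solodov and Svaiter [26], and averaging the cuts follows Nemirovski, Onn and Rothblum [18]. Our choice of query points adapts Littlestone's algorithm [14]. The quantity behind (M) is a relative of the sequential fat-shattering dimension [22], which was applied to oracle complexity in [15]. Recursive regularization comes from [2, 11]. Lemma 3.7 combines the resisting oracle of Nemirovski and Yudin [19] with an argument of Elton [6]. Lemma 3.9 belongs to the structure theory of Nielsen and Tomczak-Jaegermann [20], and we prove the form that we need.

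## 2 Preliminaries

We write $B_X$ for the closed unit ball and $|\cdot|$ for the Euclidean norm. When $X$ is smooth, $J$ is the gradient of $\frac12\|\cdot\|^2$, and
$$D(y,p)=\tfrac12\|y\|^2-\tfrac12\|p\|^2-\langle Jp,y-p\rangle .$$
The function $D$ is convex in $y$, and $D(y,p)\le\langle Jy-Jp,y-p\rangle$.

**Lemma 2.1** ([9, 23]). *Let $X$ be uniformly convex and uniformly smooth, and let $B$ be maximal monotone.*

1. *For $\Lambda>0$, $x\in X$ and $\xi\in X^*$, the inclusion $0\in\Lambda J(y-x)+\xi+By$ has exactly one solution $y$. We call its computation a resolvent of $B$.*
2. *If $A:X\to X^*$ is monotone and continuous, then $A+B$ is maximal monotone.*
3. *$J$ is uniformly continuous on bounded sets. For each $\delta>0$ there is $\omega>0$ such that $\|p\|\le1$ and $D(y,p)\le\omega$ imply $\|y-p\|\le\delta$.*

For a linear map $u:\mathbb R^n\to X$ and independent standard Gaussian variables $\gamma_t$, put
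$$\ell(u)=\Big(\mathbb E\Big\|\sum_t\gamma_tue_t\Big\|^2\Big)^{1/2},\qquad c_k(u)=\min\{\|u|_E\|:\operatorname{codim}E<k\}.$$
Note that $c_k(u)\le\|u\|\le\ell(u)$.

**Definition 2.2** ([16, 21]). $X$ has *weak cotype 2* if there is $W$ such that $\sqrt k\,c_k(u)\le W\ell(u)$ for all $u$ and $k$.

Equivalently, finite-dimensional subspaces of $X$ contain uniformly Euclidean subspaces of proportional dimension. A *weak Hilbert space* is a space of weak type 2 and weak cotype 2. We use only the following facts about such spaces.

**Lemma 2.3** ([16], [21, Chs. 10–14]).

1. *$X$ is a weak Hilbert space if and only if $X$ and $X^*$ have weak cotype 2 and $X^*$ does not contain the spaces $\ell_1^m$ uniformly. The class is stable under isomorphisms, duals and finite direct sums.*
2. *A weak Hilbert space is reflexive and has type $p$ for every $p<2$. There is also a constant $H$ such that every normalized 1-unconditional sequence in it satisfies $H^{-1}\sqrt n\le\|x_1+\dots+x_n\|\le H\sqrt n$.*

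A space is *UMD* if changing the signs of the differences of an $X$-valued martingale changes its $L^2$ norm by at most a fixed factor.

**Lemma 2.4** ([8]). *A UMD space has finite cotype, so its Gaussian and Rademacher sums are comparable. Consequently there is $\beta$ such that $\mathbb E\,\mathbb E_\gamma\|\sum_t\gamma_t(x_t-x_{t-1})\|^2\le\beta^2$ for every martingale $(x_t)$ in $B_X$.*

**Lemma 2.5** (Burkholder [4]). *If $(\xi_r)$ is a nonnegative real martingale with mean $m$, then $\mathbb P\big(\sum_r(\xi_r-\xi_{r-1})^2>\lambda^2m^2\big)\le3/\lambda$.*

**Lemma 2.6** (Sauer–Shelah [24]). *If a subset of $\{-1,1\}^m$ has more than $\sum_{j\le s}\binom mj$ elements, then it realizes all sign patterns on some set of more than $s$ coordinates.*

**Lemma 2.7** (James–Enflo; see [31]). *Either $X$ has an equivalent norm that is uniformly convex and uniformly smooth, or for every $m$ there are $z_1,\dots,z_m\in B_X$ and $f_1,\dots,f_m\in B_{X^*}$ such that $\langle f_j,z_i\rangle$ equals $1/2$ for $j\le i$ and $0$ for $j>i$.*

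The next notion will replace strong convexity.

**Definition 2.8.** Let $V\subset X$ be convex and nonempty. An *$\varepsilon$-chain of length $n$ in $V$* consists of a $V$-valued martingale $x_0,\dots,x_n$ on a finite probability space, with $\mathcal F_0$ trivial, and $\mathcal F_t$-measurable functionals $g_t\in B_{X^*}$, such that everywhere
$$\langle g_t,x_n-x_{t-1}\rangle\ge\varepsilon\qquad(1\le t\le n). \tag{2.1}$$
Let $d(V,\varepsilon)$ be the supremum of the possible lengths. We say that $X$ has *property* (M) if there is $K$ such that $d(B_X,\varepsilon)\le K/\varepsilon^2$ for all $\varepsilon>0$.

An *$\varepsilon$-centre* of $V$ is a point $x\in V$ such that no set $\{z\in V:\langle g,z-x\rangle>\varepsilon\}$, $g\in B_{X^*}$, contains an $\varepsilon$-chain of length $d(V,\varepsilon)$.

**Remark 2.9.** Properties (M) and $(\mathrm R_\nu)$ are invariant under renorming. Conditioning (2.1) on $\mathcal F_t$ gives $\|x_t-x_{t-1}\|\ge\varepsilon$. If $h$ is strongly convex with constant $\sigma$, then $\mathbb Eh(x_t)$ increases by at least $\sigma\varepsilon^2/2$ at each step. Hence every space satisfying the assumptions of [1, 28] has (M).

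Property (M) also excludes the second alternative of Lemma 2.7. Indeed, take $m=2^n$, choose $i$ uniformly, and reveal the binary digits of $i-1$ from the top. The conditional expectations of $z_i$ form a $\frac14$-chain of length $n$, with $g_t=\pm f_j$ for the index $j$ that begins the upper half of the current interval. Thus a space with (M) can be renormed to be uniformly convex and uniformly smooth.

## 3 Main result

We begin with the methods, and then determine the spaces to which they apply.

**Assumption 3.1.** The space $X$ is uniformly convex and uniformly smooth and has property (M) with constant $K$. The operator $A:X\to X^*$ is monotone, and $B$ is maximal monotone.

**Algorithm 3.2** (Tseng's method with cuts).

*Initialization:* Take a monotone operator $F:X\to X^*$, a closed ball $V_1$ of radius $r$, and $\Lambda,\varepsilon>0$. Set $t=1$.

*Step 1:* Choose an $(\varepsilon/4)$-centre $x_t$ of $V_t$, and solve
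$$0\in\Lambda J(y_t-x_t)+Fx_t+By_t .$$

*Step 2:* Compute $g_t=Fy_t-Fx_t-\Lambda J(y_t-x_t)\in(F+B)y_t$, and put
$$V_{t+1}=\{z\in V_t:\langle g_t,y_t-z\rangle\ge\Lambda\varepsilon^2\}.$$

*Stopping criterion:* If $V_{t+1}\neq\emptyset$, increase $t$ and return to Step 1. Otherwise choose convex weights $\lambda_i$ such that
$$\sum_{i\le t}\lambda_i\langle g_i,y_i-z\rangle\le\Lambda\varepsilon^2\qquad\text{for all }z\in V_1, \tag{3.1}$$
and return $\bar y=\sum_i\lambda_iy_i$.

For $L$-Lipschitz $A$ we use Algorithm 3.2 as an inner loop. Dividing $A$ and $B$ by $L$, we may suppose that $L=1$. By Lemma 2.1, fix $\delta\in(0,1/48]$ such that
$$\|x\|\le1,\ \ \|x-x'\|\le4\delta\quad\Longrightarrow\quad\|Jx-Jx'\|\le1/6. \tag{3.2}$$
Let $\omega\in(0,1]$ correspond to this $\delta$ in Lemma 2.1(3).

**Algorithm 3.3** (anchored method).

*Initialization:* Take an anchor $v\in X$ and a number $R>0$. Perform the following steps for the epochs $n=0,1,2,\dots$

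*Step 1:* Put $c_0=v$, $\tau_0=0$, $r_j=3R\,4^{-j}$ and $\mu_j=\frac\omega8\,2^{j-n}$.

*Step 2:* For $j=0,\dots,n-1$, run Algorithm 3.2 on the ball with centre $c_j$ and radius $r_j$, with
$$F=A+\mu_jJ(\cdot-c_j)-\tau_j,\qquad\Lambda=8,\qquad\varepsilon=r_j\sqrt{\omega\mu_j/8}.$$
Let $\bar y$ be its output. If the preceding epoch defined a point $c_{j+1}$ within $3\delta r_j$ of $\bar y$, keep that point. Otherwise put $c_{j+1}=\bar y$. Then set
$$\tau_{j+1}=\tau_j-\mu_jJ(c_{j+1}-c_j).$$

*Step 3:* Solve $0\in2J(w_n-c_n)+Ac_n+Bw_n$. Return $w_n$ and
$$w_n^*=Aw_n-Ac_n-2J(w_n-c_n)\in(A+B)w_n .$$

**Lemma 3.4.** *Every nonempty closed bounded convex set $V$ with $d(V,\varepsilon)<\infty$ has an $\varepsilon$-centre.*

*Proof.* Let $n=d(V,\varepsilon)$, and suppose that there is no centre. Then for each $x\in V$ there are $g\in B_{X^*}$ and a chain of length $n$ in $V$ whose finitely many values $z$ all satisfy $\langle g,z-x\rangle>\varepsilon$. These inequalities persist in a weak neighbourhood of $x$.

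By weak compactness, finitely many such chains suffice for all of $V$. Denote their starting points by $a_i$ and the corresponding functionals by $g^{(i)}$. The continuous functions
$$\varphi_i(x)=\max\Big\{0,\ \min_{z\text{ in chain }i}\langle g^{(i)},z-x\rangle-\varepsilon\Big\}$$
have positive sum on $V$. Put $\lambda_i=\varphi_i/\sum_j\varphi_j$. Brouwer's theorem, applied on the convex hull of the $a_i$, gives a point $\bar x=\sum_i\lambda_i(\bar x)a_i$.

Start at $\bar x$, move to $a_i$ with probability $\lambda_i(\bar x)$ using the functional $g^{(i)}$, and then follow chain $i$. This is an $\varepsilon$-chain of length $n+1$ in $V$, a contradiction. ∎

**Lemma 3.5.** *Under Assumption 3.1, suppose that*
$$\|Fy-Fx\|\le\tfrac\Lambda2\max\{\|y-x\|,\varepsilon\}\qquad(x\in V_1,\ y\in X). \tag{3.3}$$
*Then Algorithm 3.2 stops after at most $1+16Kr^2/\varepsilon^2$ iterations, and weights satisfying (3.1) exist.*

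*Proof.* Put $s=\|y_t-x_t\|$ and $\bar s=\max\{s,\varepsilon\}$. By (3.3),
$$\|g_t\|\le\tfrac32\Lambda\bar s,\qquad\langle g_t,x_t-y_t\rangle\ge\Lambda(s^2-s\bar s/2).$$
Every $z\in V_{t+1}$ therefore satisfies
$$\langle g_t,x_t-z\rangle\ge\Lambda(s^2-s\bar s/2+\varepsilon^2)\ge\tfrac12\Lambda\bar s^2\ge\tfrac\varepsilon3\|g_t\| .$$
In particular $g_t\neq0$ if $V_{t+1}\ne\emptyset$. Since $x_t$ is an $(\varepsilon/4)$-centre, either $V_{t+1}$ is empty or $d(V_{t+1},\varepsilon/4)<d(V_t,\varepsilon/4)$. The bound follows from $d(V_1,\varepsilon/4)\le16Kr^2/\varepsilon^2$.

At termination, $\min_i\langle g_i,y_i-z\rangle<\Lambda\varepsilon^2$ for every $z$ in the weakly compact convex set $V_1$. The minimax theorem gives (3.1). ∎

**Theorem 3.6.** *Let Assumption 3.1 hold. The constants $C$ below depend only on $X$.*

1. *If $A$ is $(L,\nu)$-Hölder, $0\le\nu\le1$, then Algorithm 3.2 with suitable parameters attains (1.2).*
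2. *Suppose that $A$ is $L$-Lipschitz and that (1.1) has a solution within distance $R$ of $v$. Then the sequence $(w_n)$ of Algorithm 3.3 converges strongly to a solution. After $N\ge2$ evaluations of $A$ and at most $N$ resolvents of $B$, the last completed epoch satisfies*
$$w_n^*\in(A+B)w_n,\qquad\|w_n^*\|\le CLR/N .$$

*Proof.* (1) Take $F=A$, $V_1=RB_X$ and
$$\varepsilon=R\sqrt{17K/\lfloor N/2\rfloor},\qquad\Lambda=2L\varepsilon^{\nu-1}.$$
Then (3.3) holds. By Lemma 3.5 there are at most $\lfloor N/2\rfloor$ iterations, each with two evaluations of $A$. If $z\in V_1$ and $z^*\in(A+B)z$, monotonicity and (3.1) give
$$\langle z^*,\bar y-z\rangle\le\sum_i\lambda_i\langle g_i,y_i-z\rangle\le2L\varepsilon^{1+\nu}.$$
This is (1.2).

(2) Let $L=1$ and $T=A+B$, and fix an epoch $n$.

*Cost.* Since $\mu_j\le\omega/8$, we have $\mu_jr_j\le\varepsilon$. For $x$ in the ball and $s=\|y-x\|$,
$$\|Fy-Fx\|\le s+\mu_j(s+2r_j)\le4\max\{s,\varepsilon\}.$$
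So (3.3) holds, and stage $j$ takes at most $1+128K/(\omega\mu_j)$ iterations. The epochs $0,\dots,n$ together cost $O(2^n)$.

*An invariant.* We claim that for $0\le j\le n$ there are $q_j\in X$ and $e_j\in X^*$ with
$$\tau_j+e_j\in Tq_j,\qquad\|q_j-c_j\|\le r_j/3,\qquad\|e_j\|\le\mu_jr_j/3. \tag{3.4}$$
For $j=0$, take a solution and $e_0=0$. Assume (3.4) for some $j<n$. By Lemma 2.1 there is a unique $p_j$ with
$$\tau_j-\mu_jJ(p_j-c_j)\in Tp_j. \tag{3.5}$$
Put $\rho=\|p_j-c_j\|$. Monotonicity between $p_j$ and $q_j$ gives $\rho^2\le2\rho r_j/3+r_j^2/9$, so $\rho\le r_j$.

For the inner iterates, monotonicity of $T$ yields
$$\langle g_i,y_i-p_j\rangle\ge\mu_jD(y_i-c_j,\,p_j-c_j).$$
Use (3.1) with $z=p_j$, together with the convexity of $D$. Since $\Lambda\varepsilon^2=\omega\mu_jr_j^2$, we obtain $D(\bar y-c_j,p_j-c_j)\le\omega r_j^2$. By homogeneity and the choice of $\omega$,
$$\|\bar y-p_j\|\le\delta r_j,\qquad\|c_{j+1}-p_j\|\le4\delta r_j\le r_{j+1}/3. \tag{3.6}$$
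Take $q_{j+1}=p_j$ and $e_{j+1}=\mu_j\big(J(c_{j+1}-c_j)-J(p_j-c_j)\big)$. By (3.2),
$$\|e_{j+1}\|\le\mu_jr_j/6=\mu_{j+1}r_{j+1}/3.$$
This proves (3.4). It also shows that $\|c_{j+1}-c_j\|\le2r_j$.

*The residual.* Put $\eta=2R\,2^{-n}$. We have $\|q_n-c_n\|\le\eta$ and
$$\|\tau_n+e_n\|\le\sum_{j\le n}2\mu_jr_j\le4\mu_0r_0\le\eta .$$
With $s=\|w_n-c_n\|$, Step 3 gives $\|w_n^*\|\le3s$ and $\langle w_n^*,w_n-c_n\rangle\le-s^2$. Monotonicity between $w_n$ and $q_n$ now yields
$$0\le-s^2+3s\eta+\eta(s+\eta).$$
Hence $s\le5\eta$ and $\|w_n^*\|\le30R\,2^{-n}$. With the cost estimate, this proves the rate.

*Strong convergence.* We show by induction on $j$ that $c_j$ is the same in all sufficiently late epochs. This is clear for $j=0$. Suppose that it holds for $c_0,\dots,c_j$. Then
$$\zeta=\tau_j/\mu_j=-\sum_{i<j}2^{i-j}J(c_{i+1}-c_i)$$
is eventually independent of $n$. Put $\psi=\frac12\|\cdot-c_j\|^2-\langle\zeta,\cdot\rangle$. Inclusion (3.5) reads $-\mu_j\nabla\psi(p_j)\in Tp_j$, where $\mu_j\to0$ as $n\to\infty$.

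Monotonicity gives $\psi(p_j)\le\psi(z)$ for every solution $z$. Hence the points $p_j$ are bounded, and their weak cluster points are solutions because $T$ is maximal monotone. They therefore converge weakly to the unique minimizer of $\psi$ on the solution set, and the values of $\psi$ converge as well. Uniform convexity makes the convergence strong.

By (3.6), the outputs $\bar y$ of stage $j$ in all sufficiently late epochs lie within $3\delta r_j$ of one another. From then on, the rule in Step 2 changes $c_{j+1}$ at most once. This completes the induction.

For each fixed $j$ and all large $n$,
$$\|w_n-c_j\|\le\sum_{i\ge j}2r_i+10R\,2^{-n}.$$
Thus $(w_n)$ is a Cauchy sequence. Since $w_n^*\to0$ and the graph of $T$ is closed, its limit solves (1.1). ∎

We turn to the geometry, starting with a condition that every method must respect.

**Lemma 3.7.** *Let $X$ be reflexive with property $(\mathrm R_0)$. Then $X$ has weak cotype 2, and $X^*$ does not contain the spaces $\ell_1^m$ uniformly.*

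*Proof.* We first show that there is $K'$ such that, for $g_1,\dots,g_m\in B_{X^*}$,
$$\Big\|\sum a_ig_i\Big\|\ge\varepsilon\sum|a_i|\ \text{ for all }a\in\mathbb R^m\quad\Longrightarrow\quad m\le K'/\varepsilon^2. \tag{3.7}$$
This includes the assertion about $\ell_1^m$.

We may assume that $m\ge3$. By reflexivity and the separation theorem, the image of $B_X$ under $(g_1,\dots,g_m)$ contains $[-\varepsilon,\varepsilon]^m$. Let $B$ be the normal cone of $B_X$. Consider a method with $m-1$ queries $x_1,\dots,x_{m-1}$ and output $x_m$.

When $x_t$ is produced, choose an unused index $i$ maximizing $|\langle g_i,x_t\rangle|$, and put $f_t=\pm g_i$ so that $\langle f_t,x_t\rangle\ge0$. Define $Ax=f_j$, where $j$ is the least index maximizing $\langle f_j,x\rangle$. This is a selection of the subdifferential of a convex function, so it is monotone, and it is $(2,0)$-Hölder. The value $Ax_t$ depends only on $f_1,\dots,f_t$, so the construction is consistent.

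Choose $z\in B_X$ with $\langle f_j,z\rangle=-\varepsilon$ for $j<m$ and $\langle f_m,z\rangle=-\varepsilon/2$. Then $Az=f_m$, and
$$\operatorname{Gap}_1(x_m)\ge\langle f_m,x_m-z\rangle\ge\varepsilon/2.$$
Comparison with (1.2) gives (3.7).

Now let $\ell(u)=1$. Choose $k$ maximizing $\sqrt k\,c_k(u)$, and put $\alpha=c_k(u)$, $\theta=1/3200$ and $m=\lfloor\theta k\rfloor$. We must bound $k\alpha^2$. Since $\alpha\le1$, we may assume that $m\ge20$.

By maximality, there is a subspace $E$ of codimension less than $k-m$ with $\|u|_E\|^2\le\alpha^2/(1-\theta)$. By the definition of $c_k(u)$, we can successively choose orthonormal $b_1,\dots,b_m\in E$ with $\|ub_i\|\ge\alpha$. Let $g_i\in B_{X^*}$ norm $ub_i$. Then
$$\sum_{j\ne i}\langle g_i,ub_j\rangle^2\le\frac{\alpha^2}{1-\theta}-\alpha^2\le2\theta\alpha^2 .$$

For uniformly random signs $\sigma$, put $x_\sigma=\sum_j\sigma_jub_j$. Comparison with Gaussian sums gives $\mathbb E\|x_\sigma\|\le\sqrt{\pi/2}$. Call $i$ *exceptional* if $\sigma_i\langle g_i,x_\sigma\rangle<\alpha/2$. By Chebyshev's inequality, this has probability at most $8\theta$. By Markov's inequality, at least $2^{m-1}$ sign vectors have $\|x_\sigma\|\le6$ and at most $m/100$ exceptional indices.

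There are at most $2^{0.09m}$ possible exceptional sets. Fix the most frequent one and delete its coordinates. At least $2^{0.9m-1}$ distinct patterns remain, whereas $\sum_{j\le m/4}\binom mj\le2^{0.82m}$. By Lemma 2.6, these patterns realize all signs on a set $S$ of more than $m/4$ nonexceptional indices.

Testing against the corresponding vectors $x_\sigma$ shows that $(g_i)_{i\in S}$ satisfies the hypothesis of (3.7) with $\varepsilon=\alpha/12$. Hence $m\alpha^2\le576K'$, and $k\alpha^2$ is bounded. ∎

The next lemma is the key to the converse. In a chain, the later fluctuations of $\langle g_t,\cdot\rangle$ are typically no larger than a fixed multiple of its jump at time $t$. This forces a determinant to grow at most steps, while weak cotype 2 bounds the same determinant from above.

**Lemma 3.8.** *Let $X$ have weak cotype 2 with constant $W$. Consider an $\varepsilon$-chain of length $n\ge1$ in $B_X$, and put $d_t=x_t-x_{t-1}$. Let $\Pi$ be a projection of rank $k\ge0$ and norm at most one, and suppose that*
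$$\mathbb E\,\mathbb E_\gamma\Big\|\sum_t\gamma_t(I-\Pi)d_t\Big\|^2\le\beta^2 .$$
*Then, with an absolute constant $C$,*
$$n\le C\Big(1+\frac{W^2\beta^2}{\varepsilon^2}+k\log\big(1+64n/\varepsilon^2\big)\Big).$$

*Proof.* Put $m_t=\langle g_t,d_t\rangle\ge\varepsilon$. Conditionally on $\mathcal F_t$, the sequence $\langle g_t,x_r-x_{t-1}\rangle$, $r\ge t$, is a positive martingale with mean $m_t$, by (2.1). Lemma 2.5 shows that
$$\sum_{r>t}\langle g_t,d_r\rangle^2\le24^2m_t^2 \tag{3.8}$$
fails with probability at most $1/8$.

Define the random map $u:\mathbb R^n\to X$ by $ue_t=d_t$, and put $u'=(I-\Pi)u$. By Markov's inequality, we can fix an outcome for which $\ell(u')\le2\beta$ and (3.8) holds for at least $n/2$ indices $t$.

Put $\alpha=2W\beta$, and let $q\ge0$ be the least integer with $2^q\ge32\alpha^2/\varepsilon^2$. For $0\le j\le q$, weak cotype 2 gives a subspace $E_j$ of codimension less than $2^j$ with $\|u'|_{E_j}\|\le\alpha2^{-j/2}$. Put $H_j=E_0\cap\dots\cap E_j$, so that $H_0=\mathbb R^n$.

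For $j<q$, let $P_j$ be the orthogonal projection onto $H_j\ominus H_{j+1}$. Its rank is less than $2^{j+1}$. Let $P_q$ be the orthogonal projection onto $H_q$, and put
$$G_0=\sum_{j\le q}4^{q-j}P_j\ \ge I .$$
The Cauchy–Schwarz inequality with weights $2^{j-q}$ gives
$$\|u'b\|^2\le\Big(\sum_j\alpha2^{-j/2}|P_jb|\Big)^2\le2\alpha^22^{-q}\langle G_0b,b\rangle\le\frac{\varepsilon^2}{16}\langle G_0b,b\rangle .$$

Let $P$ be the orthogonal projection onto $(\ker\Pi u)^\perp$. It has rank at most $k$, and $\|\Pi ub\|^2\le4n|Pb|^2$. Hence $G=G_0+(64n/\varepsilon^2)P$ satisfies
$$G\ge I,\qquad\|ub\|^2\le\frac{\varepsilon^2}8\langle Gb,b\rangle. \tag{3.9}$$
Since $G_0\ge I$ and $\sum_{j<q}2^{j+1}(q-j)\le2^{q+2}$, we also have
$$\log\det G\le2^{q+2}\log4+k\log(1+64n/\varepsilon^2). \tag{3.10}$$

On the other hand, Gram–Schmidt orthogonalization gives
$$\det G=\prod_{t=1}^n\ \min\big\{\langle G(e_t+a),e_t+a\rangle:\ a\in\operatorname{span}(e_{t+1},\dots,e_n)\big\}.$$
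Every factor is at least one. Suppose that $t$ satisfies (3.8).

- If $|a|\le1/48$, then $\langle g_t,u(e_t+a)\rangle\ge m_t/2\ge\varepsilon/2$. By (3.9), the quadratic form is at least $2$.
- If $|a|>1/48$, the quadratic form is at least $1+48^{-2}$, because $G\ge I$.

Thus $\log\det G\ge\frac n2\log(1+48^{-2})$. Compare this with (3.10), using $2^q\le1+64\alpha^2/\varepsilon^2$. ∎

In a weak Hilbert space with an unconditional basis, the projection $\Pi$ is supplied by the following lemma.

**Lemma 3.9.** *Let $X$ be a weak Hilbert space with a normalized 1-unconditional basis. There is $C$ such that, for all large $n$, some set $I$ of at most $C\log^3n$ coordinates has the following property. Every subspace of dimension at most $n^{5n}$ supported outside $I$ is $C$-isomorphic to a Hilbert space.*

*Proof.* The constants in $\lesssim$ and $\approx$ depend only on the constant $H$ of Lemma 2.3. By that lemma and unconditionality, disjointly supported vectors of comparable norms satisfy
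$$\Big\|\sum x_j\Big\|^2\approx\sum\|x_j\|^2. \tag{3.11}$$
We extend (3.11) to vectors of unequal norms. By density, it suffices to treat finitely supported vectors.

*Step 1. For each $m\ge2$ there is a set $I$ with $\#I\lesssim m\log^2m$ such that $\|z\|\approx|z|$ whenever $z$ has at most $m$ nonzero coordinates, all outside $I$.*

Let $Z$ be a vector whose nonzero coefficients have moduli in $[1/(4m),1]$. These moduli fall into $s\approx\log m$ classes $(2^{-l-1},2^{-l}]$. Divide class $l$ into groups of $4^l$ coordinates, with at most one incomplete group. Both norms of a complete group are $\approx1$, and both norms of an incomplete group are $\lesssim1$. By (3.11),
$$\|Z\|\lesssim|Z|+s,\qquad|Z|\lesssim\|Z\|+s. \tag{3.12}$$

Fix a large $\kappa$ and put $M=\lceil\kappa^2s^2\rceil$. Suppose that there are $M$ disjointly supported unit vectors $z$, each with at most $m$ nonzero coordinates, which all satisfy $|z|\ge\kappa$ or all satisfy $|z|\le1/\kappa$. Delete their coefficients of modulus less than $1/(4m)$. This changes each norm of each vector by at most $1/4$.

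The sum $Z$ of the resulting vectors has $\|Z\|\approx\sqrt M$, and either $|Z|\ge(\kappa-\frac14)\sqrt M$ or $|Z|\le\sqrt M/\kappa$. Both cases contradict (3.12) once $\kappa$ is large in terms of $H$. So we may take a maximal disjoint family of each kind, and let $I$ be the union of their supports.

*Step 2. For each $r$ there is a set $I$ with $\#I\lesssim r^2\log^2(2r)$ such that (3.11) holds for any $r$ disjointly supported vectors outside $I$.*

Use Step 1 with $m=\lceil4H^2r^2\rceil$. Normalize so that $\sum\|x_j\|^2=1$, and put $\theta=1/(2r)$. Let $b_j$ be the part of $x_j$ formed by the coefficients of modulus at least $\theta$. It has at most $H^2\|x_j\|^2/\theta^2$ coordinates, so the $b_j$ together have at most $m$. Step 1 gives $\|\sum b_j\|^2\approx\sum\|b_j\|^2$.

Cut $x_j-b_j$ into disjoint pieces with norms in $[\theta,2\theta]$ and a remainder of norm less than $\theta$. Let $f_j$ be the sum of the full pieces. Applying (3.11) to the pieces gives $\|\sum f_j\|^2\approx\sum\|f_j\|^2$.

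The norms of the remainders add up to at most $1/2$, so $\sum\|b_j\|^2+\sum\|f_j\|^2\approx1$. By unconditionality and the triangle inequality, $\|\sum x_j\|\approx1$.

*Step 3. If (3.11) holds for any $r$ disjointly supported vectors outside $I$, then it holds for any $2^{r-1}$ such vectors, at the cost of a constant factor.*

Normalize the largest norm to one. The vectors of norm at most $2^{1-r}$ have norms adding up to at most one, so discarding them costs a constant factor. Group the others into $r-1$ dyadic classes according to their norms. Apply (3.11) within each class, and apply the hypothesis to the sums of the classes.

*Step 4.* Apply Step 2 with $r=\lceil2\log_2n\rceil+2$, and then apply Step 3 three times. We have $\#I\lesssim\log^3n$. For large $n$, (3.11) holds for any $(4N^2+1)^N$ disjointly supported vectors outside $I$, where $N\le n^{5n}$.

Let $y_1,\dots,y_N$ be an Auerbach basis of a subspace supported outside $I$. Let $y$ be the sum of their coordinatewise absolute values, so that $\|y\|\le N$. Round each ratio $y_j(i)/y(i)$ to the nearest multiple of $1/(2N^2)$. This moves each $y_j$ by at most $1/(4N)$, and hence moves each vector of the subspace by at most a quarter of its norm.

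The rounded vectors lie in the span of at most $(4N^2+1)^N$ disjoint restrictions of $y$, one for each pattern of rounded ratios. By (3.11), that span is uniformly isomorphic to a Hilbert space. ∎

**Theorem 3.10.** *For a reflexive real Banach space $X$, consider the following statements.*

- (a) *$X$ has property* (M).
- (b) *$X$ has $(\mathrm R_\nu)$ for every $\nu\in[0,1]$.*
- (c) *$X$ has $(\mathrm R_0)$.*
- (d) *$X$ has weak cotype 2.*

*Then* (a) ⇒ (b) ⇒ (c) ⇒ (d). *Moreover:*

1. *If $X$ is UMD, the four statements are equivalent.*
2. *If $X$ has an unconditional basis, then each of* (a), (b), (c) *holds for both $X$ and $X^*$ if and only if $X$ is a weak Hilbert space.*

*Proof.* The general implications follow from Remark 2.9, Theorem 3.6(1) and Lemma 3.7.

(1) Assume (d). By Lemma 2.4, Lemma 3.8 applies to every chain in $B_X$, with $\Pi=0$ and a fixed $\beta$. A chain of positive length requires $\varepsilon\le2$, so we obtain (a).

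(2) If $X$ and $X^*$ satisfy (c), then $X$ is a weak Hilbert space by Lemmas 3.7 and 2.3(1).

Conversely, let $X$ be a weak Hilbert space with an unconditional basis. The dual has the same two properties, so it suffices to prove (a) for $X$. Renorm so that the basis is normalized and 1-unconditional. Consider an $\varepsilon$-chain of length $n$ in $B_X$. We may assume that $n$ is large and that $n\ge\varepsilon^{-2}$.

We first bound the branching. Regard the chain as a tree in which each point is a convex combination of its children. Since $X$ has type $3/2$, the average of $M$ independently sampled children has expected distance $O(M^{-1/3})$ from their parent. With $M=n^5$, some sample has distance at most $\varepsilon/(2n)$.

Choose such samples from the root downwards, treating repeated children as distinct and using uniform probabilities. Keep the leaves and the functionals, and replace each interior point by the average of the leaves below it. Each point moves by at most $\varepsilon/2$. The result is an $(\varepsilon/2)$-chain of length $n$ in $B_X$ with $n^{5n}$ leaves.

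Let $\Pi$ be the coordinate projection onto the set $I$ of Lemma 3.9. The martingale $(I-\Pi)x_t$ lies in a subspace that is uniformly isomorphic to a Hilbert space. Orthogonality of martingale differences in Hilbert space verifies the hypothesis of Lemma 3.8, with $\beta$ independent of $n$. Therefore
$$n\le C(\varepsilon^{-2}+\log^4n).$$
For large $n$ this gives $n\le2C\varepsilon^{-2}$, which proves (a). ∎

Applying the method on $X\times X^*$ removes the continuity assumption on $A$ altogether.

**Corollary 3.11.** *Let $X$ be a weak Hilbert space with an unconditional basis, given an equivalent uniformly convex and uniformly smooth norm. Let $A,B:X\to2^{X^*}$ be maximal monotone. Suppose that $-y\in Ax$ and $y\in Bx$ for some pair with $\|x\|^2+\|y\|^2\le R^2$, where $R$ is known.*

*Then a method using $N$ resolvents of each operator produces $a_N^*\in Aa_N$ and $b_N^*\in Bb_N$ with*
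$$\|a_N-b_N\|+\|a_N^*+b_N^*\|\le CR/N ,$$
*where $C$ depends only on $X$. The points $a_N$ converge strongly to a zero of $A+B$.*

*Proof.* The space $Z=X\oplus_2X^*$ is a weak Hilbert space with an unconditional basis, so it satisfies Assumption 3.1. Following [5], put
$$S(x,y)=(y,-x),\qquad M(x,y)=Ax\times B^{-1}y .$$
Then $S$ is monotone and 1-Lipschitz, and $M$ is maximal monotone.

A resolvent of $M$ consists of a resolvent of $A$ and an inclusion $0\in\Lambda J^{-1}(b^*-y)+\xi+B^{-1}b^*$. To solve the latter, find $b$ from $0\in\Lambda^{-1}J(b+\xi)-y+Bb$, which is a resolvent of $B$, and put $b^*=y-\Lambda^{-1}J(b+\xi)$.

The elements of $(S+M)(a,b^*)$ have the form $(a^*+b^*,b-a)$ with $a^*\in Aa$ and $b^*\in Bb$. Now apply Theorem 3.6(2). ∎

## 4 Examples

**Example 4.1.** For $1<p<\infty$, the spaces $L^p$ and $\ell_p$ are UMD. In infinite dimensions they have weak cotype 2 exactly when $p\le2$. In particular $\ell_3$, the setting of [1, Example 4.2], fails $(\mathrm R_0)$, in agreement with [19].

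**Example 4.2.** Tsirelson's space $T$, in the form of Figiel and Johnson [7], has the norm determined by
$$\|y\|_T=\max\Big\{\|y\|_\infty,\ \tfrac12\sup\sum_{j=1}^l\|E_jy\|_T\Big\}.$$
The supremum is over finite sets $E_1<\dots<E_l$ of integers with $l\le\min E_1$, and $E_jy$ is the restriction of $y$ to $E_j$. The 2-convexification $T^{(2)}$ has norm $\|x\|=\|(x_i^2)\|_T^{1/2}$.

It is a weak Hilbert space with a 1-unconditional basis [21, Ch. 13]. Thus it has all the rates (1.2), and Theorem 3.6 and Corollary 3.11 apply to it after renorming. We check that it satisfies neither the hypothesis of [1, 28] nor that of Theorem 3.10(1).

We use the classical repeated averages, constructed adaptively. Let $\mathcal S_0$ consist of the sets with at most one element. Let $\mathcal S_{k+1}$ consist of the unions of sets $F_1<\dots<F_l$ in $\mathcal S_k$ with $l\le\min F_1$. These families are closed under taking subsets. For finitely supported $y\ge0$, induction on $k$ gives
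$$\|y\|_T\le2^{-k-1}\|y\|_1+\max_{F\in\mathcal S_k}y(F),\qquad\text{where } y(F)=\sum_{i\in F}y_i. \tag{4.1}$$

Consider the following game. In round $t$ we announce a weight $c_t>0$, and an opponent then chooses a positive integer $i_t>i_{t-1}$. For all $k$ and $\eta>0$, we have a strategy that always stops, with $\sum c_t=1$, and for which $y=\sum c_te_{i_t}$ satisfies $y(F)\le\eta$ for every $F\in\mathcal S_k$.

For $k=0$, use small equal weights. For $k+1$, play $l\ge2/\eta$ successive games of level $k$, with their weights divided by $l$. In each game use the tolerance $\eta/(2i)$, where $i$ is the last integer chosen before it begins ($i=1$ initially). A set in $\mathcal S_{k+1}$ receives mass at most $1/l$ from the first game that it meets, and at most $\eta/(2l)$ from each later game. This proves the claim.

By (4.1), for each $\alpha>0$ we therefore have a strategy such that every play satisfies
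$$\sum c_t=1,\qquad\Big\|\sum\pm\sqrt{c_t}\,e_{i_t}\Big\|^2\le\alpha. \tag{4.2}$$

*No strongly convex function on $T^{(2)}$ is bounded on the unit ball.* Fix one play, and consider the martingale with differences $\pm\sqrt{c_t/\alpha}\,e_{i_t}$ and independent signs. It stays in the unit ball. If $h$ is strongly convex with constant $\sigma$, then the expectation of $h$ increases along it by at least $\sigma/(2\alpha)$. Now let $\alpha\to0$.

*The space $T^{(2)}$ is not UMD.* We restrict the opponent to two replies $i^-<i^+$ at each position. First choose $i^-$ and construct the finite binary tree of plays that follows it. Then choose $i^+$ larger than every integer in that tree, and construct the tree that follows $i^+$. This recursion is legitimate because the strategy admits no infinite play.

Let $\sigma_t$ and $b_t$ be independent random signs, revealed in that order. The opponent chooses $i_t^+$ if $b_t=1$ and $i_t^-$ otherwise. The vectors
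$$d_t'=\tfrac12\sigma_t\sqrt{c_t}\,(e_{i_t^+}+e_{i_t^-}),\qquad d_t''=\tfrac12b_t\sigma_t\sqrt{c_t}\,(e_{i_t^+}-e_{i_t^-}),$$
taken to be zero after the play ends, are martingale differences. By (4.2), $\|\sum(d_t'+d_t'')\|^2\le\alpha$.

The transform $\sum(d_t'-d_t'')$ places the coefficient $\sigma_t\sqrt{c_t}$ at the reply that was *not* chosen. These replies are distinct. Those with $b_t=-1$ exceed the last integer of the play, and hence exceed the number of rounds. The definition of the norm of $T$ gives
$$\mathbb E\Big\|\sum(d_t'-d_t'')\Big\|^2\ge\tfrac12\,\mathbb E\sum_{t:\,b_t=-1}c_t=\tfrac14 .$$
Since $\alpha$ is arbitrary, $T^{(2)}$ is not UMD.

## 5 Conclusions

The Hilbert space rates for monotone inclusions hold beyond the spaces that carry a strongly convex function bounded on bounded sets. Among UMD spaces, the exact condition for the full scale of rates (1.2) is weak cotype 2. Among reflexive spaces with an unconditional basis, the exact condition for a space and its dual together is the weak Hilbert property. In both cases, Lipschitz inclusions can be solved with strong convergence and residual $O(1/N)$.

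These are results on oracle complexity, and we give no efficient way to compute the centres in Algorithm 3.2. We have not decided whether the Lipschitz rate $(\mathrm R_1)$ alone implies weak cotype 2, or whether every weak Hilbert space has property (M).
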